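\documentclass[aps,nofootinbib,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\overline{\mathcal{F}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\idle}{\mathrm{idle}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{An exact criterion for when no superluminal signalling rules out causal loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fine-tuned causal model can contain an operationally detectable causal loop and still be embedded in a space-time without signalling outside the future. This is known to happen in (1+1)-dimensional Minkowski space-time, and to be impossible for variables at distinct locations of a conical space-time. Here we find the exact boundary. Call a set of two or more embedded variables \emph{redundant} if removing any one of them leaves their joint future unchanged. We prove that an embedding in an arbitrary partially ordered space-time admits a detectable loop without superluminal signalling if and only if it contains a redundant set. When there is no such set, all the observational and interventional distributions of any compatible model are reproduced by an acyclic causal model. If superluminal signals of strength $\eps$ are tolerated, they are reproduced to within $(n-1)\eps$ for $n$ variables, and this is optimal. When there is such a set, it carries a uniquely solvable classical loop that is almost perfectly distinguishable from every acyclic model. The absence of redundant sets is strictly weaker than conicality. We use it to decide which globally hyperbolic space-times admit loops, and to show that loops detectable by one observer need a fine-tuned embedding in every past reflecting space-time, although not in every stably causal one.
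\end{abstract}

\maketitle

\section{Introduction}

Causal models explain statistical data in terms of a directed graph of influences~\cite{Pearl}, and they can accommodate quantum and post-quantum causes~\cite{HLP}. Relativity supplies a second notion of causal order through the light cones of a space-time. The two are usually connected by the principle that signals cannot leave the future. However, a fine-tuned influence need not carry a signal~\cite{WS}, or may carry one that can only be read from several variables together, as in jamming~\cite{GPR}. It is therefore not obvious that the principle prevents the graph from having cycles.

Vilasini and Colbeck~\cite{VC} made this question precise. In their framework signalling is described by affects relations, and a set of such relations that no acyclic model can produce is an \emph{affects causal loop} (ACL). Their Theorem~VI.1 gives six sufficient conditions for an ACL. They showed that three of these types cannot be embedded at distinct locations without superluminal signalling, while a fourth can be embedded in (1+1)-dimensional Minkowski space-time~\cite{VCprl}. They asked for a characterisation of ACLs, for a condition on the embedding that excludes all of them, whether stability of the embedding is such a condition, and which sets of affects relations can be embedded at all~\cite[Remark~VI.2]{VC}.

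Grothus~\cite{Grothus} gave a graphical method for detecting ACLs and excluded a class of them under stability assumptions. Grothus and Vilasini then introduced an order-theoretic property called conicality~\cite{GV24}, and proved the strongest result so far: \emph{no ACL is compatible with a non-degenerate conical embedding}~\cite{GV26}. This settles Minkowski space-time with two or more spatial dimensions, and Ling and Paganini~\cite{LP} established conicality for a large class of curved space-times. Two gaps remain. Conicality is only a sufficient condition, so nothing follows when it fails. Furthermore, the conclusion concerns the pattern of signalling, and it does not supply an acyclic model of the probabilities that an experiment would record. In this work we close both gaps.

\bigskip\par
\textbf{Summary of contributions.} We review the framework in Section~\ref{sec:prelim} and then establish the following.
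\begin{itemize}
\item In Section~\ref{sec:causality} we show that a model without an ACL has an acyclic counterpart with the same distributions under all interventions (Theorem~\ref{thm:acl}).
\item Section~\ref{sec:spacetime} contains the main result, Theorem~\ref{thm:main}. An embedding admits a compatible ACL if and only if it contains a redundant set. The theorem also gives the largest distance from the acyclic models that is possible for a given small amount of superluminal signalling.
\item In Section~\ref{sec:lorentz} we classify the globally hyperbolic space-times that admit loops, exhibit a non-conical space-time that admits none, and answer the question about stability.
\item In Section~\ref{sec:given} we characterise the sets of affects relations that can be non-trivially embedded in some space-time, or in Minkowski space-time with at least two spatial dimensions. For one spatial dimension the problem is NP-complete.
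\end{itemize}
Section~\ref{sec:compare} compares these results with earlier ones, and proofs are collected in Appendix~\ref{app:proofs}. A reader mainly interested in the geometry can go from Section~\ref{sec:prelim} directly to Section~\ref{sec:spacetime}.

\section{Preliminaries: Causal models, affects relations and compatibility}
\label{sec:prelim}

Throughout, $S=\{X_1,\ldots,X_n\}$ is a set of $n\geq2$ observed random variables (RVs). Each $X_i$ has a finite alphabet $\Omega_i$ with at least two elements. Unions of sets of RVs are written by juxtaposition, $X_{\leq k}$ stands for $\{X_1,\ldots,X_k\}$, and $\|\cdot\|$ is the total variation distance. It will be convenient to have a name for the complete statistics of a model.

\begin{definition}[Table]
A \emph{setting} is a tuple $s$ with $s_i\in\Omega_i\cup\{\idle\}$. A \emph{table} $P$ assigns to each setting a distribution $P_s$ of $S$ under which $X_i=s_i$ whenever $s_i\neq\idle$. If $s$ fixes the set $Z$ to the value $z$ and leaves the other RVs idle, we write $P_s=P(\,\cdot\,|\Do(z))$.
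\end{definition}

Let $\cG$ be a directed graph on $S$ and possibly some unobserved nodes. For disjoint $D,E\subseteq S$, form $\cG_{\Do(D),I_E}$ by deleting the arrows into $D$ and then adding a new parent $I_i$ to each $X_i\in DE$. The next definition collects the requirements of~\cite[Section~IV]{VC}.

\begin{definition}[Causal model]
\label{def:model}
A table $P$ is a \emph{causal model on $\cG$} if the following holds for all disjoint $D,E\subseteq S$. Whenever the entries $I_i$ of the setting are drawn independently, never idle on $D$ and always idle outside $DE$, every d-separation in $\cG_{\Do(D),I_E}$ among the observed and intervention nodes gives a conditional independence. A table is \emph{acyclic} if it is a causal model on some acyclic graph.
\end{definition}

This definition does not mention mechanisms. By a \emph{classical model} we mean equations $X_i=f_i(S\setminus X_i,\Lambda)$, with an unobserved RV $\Lambda$, that have a unique solution for every value of $\Lambda$ and every setting. Here a setting replaces the equation of each non-idle $X_i$ by $X_i=s_i$. The model is acyclic if, after renumbering, each $f_i$ depends only on $X_{<i}$ and $\Lambda$. Its table is then acyclic~\cite{Pearl}.

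\begin{definition}[Affects relations~\cite{VC}]
Let $X,Y,Z,W\subseteq S$ be disjoint, with $X$ and $Y$ non-empty. Then \emph{$X$ affects $Y$ given $\{\Do(Z),W\}$} if $P(Y|\Do(x,z),w)\neq P(Y|\Do(z),w)$ for some values for which both sides are defined. Empty sets $Z$ or $W$ are omitted. The relation is \emph{unconditional} if $W=\emptyset$. It is \emph{irreducible} if each non-empty $X'\subsetneq X$ affects $Y$ given $\{\Do(ZX\setminus X'),W\}$. A table \emph{contains an ACL} if no acyclic table has all of its affects relations.
\end{definition}

In particular, a relation is irreducible whenever $X$ is a single RV. We use two facts.
\begin{itemize}
\item[(F1)] In a causal model on $\cG$, if $X$ affects $Y$ given $\Do(Z)$, then $\cG$ has a directed path from $X$ to $Y$~\cite[Lemma~IV.3]{VC}.
\item[(F2)] If $X$ affects $Y$ given $\{\Do(Z),W\}$ irreducibly, then each $e\in X$ affects $YW$ given $\Do(ZX\setminus e)$. This holds because distributions of $YW$ with different conditionals are different.
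\end{itemize}

A space-time is a partially ordered set $\cT$. An \emph{embedding} gives each RV a location $O(X_i)\in\cT$, and it is \emph{non-degenerate} if the locations are distinct. The \emph{joint future} of $T\subseteq S$ is
\[
\F(T)=\{q\in\cT:\ q\succeq O(X_i)\text{ for all }X_i\in T\},
\]
and we use the same notation for finite sets of points. As in~\cite{VC}, an RV is accessible exactly in its future.

\begin{definition}[Compatibility~\cite{VC}]
A table, or a set of affects relations, is \emph{compatible} with an embedding if $\F(YZW)\subseteq\F(X)$ for each of its irreducible relations $X$ affects $Y$ given $\{\Do(Z),W\}$.
\end{definition}

Finally, the \emph{span} of a finite set of points is the union of its minimal subsets with the same joint future. A space-time is \emph{conical} if finite sets with equal joint futures have equal spans, and an embedding is conical if this holds for sets of its locations~\cite{GV24,GV26}.

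\section{The criterion, Part 1: Causality}
\label{sec:causality}

We first work out, without reference to space-time, what the absence of an ACL says about a table.

\subsection{Ordered tables and positive tables}

\begin{definition}[Ordered table]
A table is \emph{ordered along} the numbering $X_1,\ldots,X_n$ if, for every $k$, the distribution $P_s(X_{\leq k})$ depends only on $s_1,\ldots,s_k$.
\end{definition}

\begin{lemma}
\label{lem:graph}
Let $\Lambda$ be an unobserved parent of every RV. Every table is a causal model on the graph that also has the arrows $X_i\to X_j$ for all $i\neq j$. A table ordered along $X_1,\ldots,X_n$ is a causal model on the acyclic graph that has these arrows only for $i<j$.
\end{lemma}

Thus statements about all tables and about all causal models are the same. Obtaining classical mechanisms requires one more property. For a value $x$ of $S$ and $U,R\subseteq S$, put
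\begin{equation}
\label{eq:mu}
q_x(U)=P\big(x_U\,\big|\,\Do(x_{S\setminus U})\big),\qquad
\mu_x(R)=\sum_{R\subseteq U\subseteq S}(-1)^{|U\setminus R|}\,q_x(U),
\end{equation}
with $q_x(\emptyset)=1$. We call $P$ \emph{positive} if $\mu_x(R)\geq0$ for all $x$ and $R$. These inclusion--exclusion inequalities are due to Tian, Kang and Pearl~\cite{TKP}.

Many cyclic theories only produce positive tables. Suppose that each observed node can be cut into a value $x_i'$ that it receives and a value $x_i$ that it passes on, in the sense that there is a conditional distribution $\pi(x'|x)$ with $q_x(U)=\pi(x'_U=x_U|x)$. Then $\mu_x(R)$ is the probability that $x'$ and $x$ agree exactly on $R$, so the table is positive. This covers all classical models, by taking $x_i'=f_i(x,\Lambda)$. It also covers process matrices~\cite{OCB,BLO} in which each node measures its input and prepares an output state determined by its value.

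\subsection{A complete characterisation of affects causal loops}

\begin{definition}[Closed set]
A non-empty set $C\subseteq S$ is \emph{closed} for a table if each RV $X\in C$ affects some $Y\subseteq C\setminus X$ given $\Do(Z)$, for some $Z\subseteq S$.
\end{definition}

\begin{theorem}
\label{thm:acl}
For any table $P$ the following are equivalent.
\begin{enumerate}
\item $P$ contains no ACL.
\item $P$ has no closed set.
\item $P$ is ordered along some numbering of $S$.
\item $P$ is acyclic.
\item Some acyclic classical model with the same alphabets has every affects relation of $P$, and no further unconditional one.
\end{enumerate}
Moreover, $P$ is itself the table of an acyclic classical model if and only if these conditions hold and $P$ is positive.
\end{theorem}

The proof is in Appendix~\ref{app:acl}. Closed sets account for all ten types of ACL in~\cite{VC}, and for the loop of Example~B.3 there, which belongs to none of them. The criterion in statement~2 is of the same kind as Grothus's loop graphs~\cite{Grothus}, and the last sentence rests on~\cite{TKP}. What we need from the theorem is the passage to statements~4 and~5: if the signalling pattern does not exclude an acyclic causal model, then neither do the probabilities or the sizes of the alphabets.

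\begin{example}[Positivity is needed for classical mechanisms]
Let $X,Y\in\mathbb{Z}_3$ obey $X=Y-\Lambda_1$ and $Y=X+\Lambda_2$, where $(\Lambda_1,\Lambda_2)$ equals $(0,0)$, $(0,1)$, $(1,2)$, $(2,1)$ with probabilities $\frac16,\frac16,\frac13,\frac13$. These equations are not uniquely solvable, but the post-selection rule of~\cite[Appendix~C]{VC} assigns them a table. Without interventions $X=Y$ is uniform, and $X$ stays uniform under $\Do(y)$. The table is therefore ordered. It is not positive, because $P(X=0,Y=0)=\frac13$ exceeds $P(Y=0|\Do(X=0))=\frac16$.
\end{example}

\section{The criterion, Part 2: Space-time}
\label{sec:spacetime}

We now fix an embedding of $S$ in an arbitrary partial order and ask which tables are compatible with it.

\subsection{Redundant sets}

\begin{definition}[Redundant set]
A finite set $B$ of embedded RVs, or of points, is \emph{redundant} if $|B|\geq2$ and $\F(B\setminus X)\subseteq\F(X)$ for every $X\in B$.
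\end{definition}

Two RVs at one location form a redundant set. So do the three locations of the loop in~\cite{VCprl}, where the future of one point is the joint future of the other two.

A non-degenerate conical embedding has no redundant set. Indeed, suppose that $B$ is redundant, take a minimal $L\subseteq B$ with $\F(L)=\F(B)$, and pick $X\in L$. Then $B\setminus X$ contains a second such minimal set $L'$. The distinct sets $L$ and $L'$ are their own spans and have the same joint future.

\subsection{Necessary and sufficient conditions for ruling out loops}

Since no experiment can establish exact equality of distributions, we allow compatibility to fail slightly.

\begin{definition}[Leakage and cyclicity]
The \emph{leakage} $\ell(P)$ is the largest value of $\|P(Y|\Do(x,z))-P(Y|\Do(z))\|$, taken over single RVs $X$, disjoint $Y,Z\subseteq S\setminus X$ with $\F(YZ)\not\subseteq\F(X)$, and all values $x,z$. It is zero if there are no such sets. The \emph{cyclicity} of $P$ is
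\[
\Delta(P)=\inf_Q\max_s\|P_s-Q_s\|,
\]
where $Q$ ranges over the acyclic tables with the same alphabets.
\end{definition}

Compatible tables have zero leakage. The following is our main result, proven in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $n$ RVs be embedded in any partially ordered space-time.
\begin{enumerate}
\item Suppose that there is no redundant set. Then there is a numbering of the RVs, depending only on the embedding and extending the space-time order, with the following property. For every table $P$, some table $Q$ ordered along this numbering satisfies
\[
\max_s\|P_s-Q_s\|\leq(n-1)\,\ell(P).
\]
In particular, every compatible table is acyclic, and every compatible positive table is the table of an acyclic classical model.
\item Suppose that $B$ is a redundant set. Then for every prime $p>2^{|B|}$ there is a classical model, with $p$ values for each RV in $B$, whose table $P$ is compatible, contains an ACL, and has $\Delta(P)\geq1-1/p$.
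\item For $0\leq\eps\leq1/n$, with the supremum taken over tables on all finite alphabets,
\[
\sup_{\ell(P)\leq\eps}\Delta(P)=
\begin{cases}
(n-1)\eps&\text{if there is no redundant set},\\
1&\text{otherwise.}
\end{cases}
\]
\end{enumerate}
\end{theorem}

In the first case a single acyclic graph explains all compatible tables. It may have arrows between space-like separated RVs, as any explanation of jamming must, but no arrow between RVs points into the past. In the second case each $X\in B$ affects $B\setminus X$, so the loop is certified by zeroth-order relations alone.

Call a space-time \emph{loop-free} if no table containing an ACL is compatible with a non-degenerate embedding in it.

\begin{corollary}
\label{cor:loopfree}
An embedding is compatible with some table containing an ACL if and only if it has a redundant set. A space-time is loop-free if and only if it contains no redundant set of points.
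\end{corollary}

If only the existence of an ACL is wanted, bits suffice. This follows from the next lemma with $T_j=B\setminus X_j$. The lemma uses the jamming model of~\cite{GPR,VC} with a randomly chosen jammer.

\begin{lemma}
\label{lem:binary}
Let $B\subseteq S$ be non-empty. Suppose that each $X_j\in B$ has a non-empty set $T_j\subseteq B\setminus X_j$ with $\F(T_j)\subseteq\F(X_j)$. Then there is a compatible classical model with binary RVs in which each $X_j\in B$ affects $T_j$. Its table contains an ACL.
\end{lemma}

\section{Causal loops in Lorentzian space-times}
\label{sec:lorentz}

In this section $M$ is a smooth, connected, time-oriented Lorentzian manifold without closed causal curves. It is ordered by its causal relation, so $\F(p)=J^+(p)$, and $I^\pm(p)$ denote the chronological future and past. It is \emph{causally simple} if all the sets $J^\pm(p)$ are closed, which is the case when it is globally hyperbolic. Proofs are in Appendix~\ref{app:lorentz}.

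\subsection{Which space-times admit loops}

\begin{theorem}
\label{thm:classify}
\leavevmode
\begin{enumerate}
\item Let $M$ be causally simple, of dimension at least three. Then every redundant set of points has empty joint future, and $M$ is loop-free if and only if any two events have a common future.
\item Let $M$ be globally hyperbolic, of dimension two. Then $M$ is loop-free if and only if the two future light rays from every event meet again.
\end{enumerate}
\end{theorem}

This decides the question for all globally hyperbolic space-times. For instance, the (1+1)-dimensional flat cylinder is loop-free, while de Sitter and Kruskal space-times are not. The loops in part~1 cannot be detected by any one observer. To see this, take a table compatible with a non-degenerate embedding and restrict it to the RVs in the past of some event, leaving the others idle. The restriction is compatible and its RVs contain no redundant set, so it is acyclic.

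Conicality is not necessary for a space-time to be loop-free, even when it is flat and four-dimensional.

\begin{proposition}
\label{prop:screen}
Remove the static screen $\{x\geq0,\ y=0\}$ from (3+1)-dimensional Minkowski space-time. The resulting space-time is loop-free and is not conical.
\end{proposition}

\subsection{Stability of the embedding}

We say that a table is \emph{stably} compatible with an embedding if it is compatible with all embeddings in a neighbourhood of it in $M^n$. Recall that $M$ is \emph{past reflecting} if $q\in\overline{I^+(p)}$ implies $p\in\overline{I^-(q)}$. This is weaker than causal simplicity, and Minguzzi~\cite{Minguzzi} has argued that it is consistent with black hole evaporation.

\begin{theorem}
\label{thm:stable}
Let $M$ be past reflecting, of any dimension. The embeddings that contain a redundant set with non-empty joint future form a nowhere dense subset of $M^n$ of measure zero. Consequently, a table that is stably compatible with an embedding satisfying $\F(S)\neq\emptyset$ is acyclic.
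\end{theorem}

The following two examples show that neither hypothesis can be dropped.

\begin{example}[A stable loop that one observer can detect]
\label{ex:legs}
Let $D_1,D_2\subset\mathbb{R}^3$ be disjoint open unit balls, and consider the open subset
\[
M=\{t>0\}\cup(\mathbb{R}\times D_1)\cup(\mathbb{R}\times D_2)
\]
of Minkowski space-time. It is flat and stably causal. Put $L_i=(-\infty,-2)\times D_i$. A future causal curve from $p\in L_i$ stays over $D_i$ until $t=0$, and it can reach every point of $\{0\}\times D_i$. Hence $K_i=J^+(p)\cap\{t>0\}$ is the same for all $p\in L_i$. Every finite subset of $L_1\cup L_2$ that meets both parts therefore has joint future $K_1\cap K_2\neq\emptyset$. So any two points of $L_1$ and any two points of $L_2$ together form a redundant set. The loop of Theorem~\ref{thm:main} is compatible with this entire open set of embeddings.
\end{example}

\begin{example}[A stable loop in de Sitter space-time]
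\label{ex:ds}
De Sitter space-time is conformal to $(-\frac\pi2,\frac\pi2)\times S^3$ with the product metric. Let $e_k$, $k\in\mathbb{Z}_5$, be equally spaced on a great circle and put $p_k=(\frac{\pi}{20},e_k)$. A point $(\tau,e)$ with $\tau\geq\frac{\pi}{20}$ lies in $J^+(p_k)$ exactly when $e\cdot e_k\geq\cos(\tau-\frac{\pi}{20})$, and this threshold is positive for $\tau\leq\frac\pi2$. Since $e_{k-1}+e_{k+1}=2\cos(\frac{2\pi}{5})\,e_k$, we get
\[
J^+(p_{k-1})\cap J^+(p_{k+1})\subseteq I^+(p_k).
\]
This holds even on the compact set $[-\frac\pi2,\frac\pi2]\times S^3$, where the causal relation is closed and the chronological relation is open. It therefore survives small displacements of the five points. By Lemma~\ref{lem:binary}, five bits, each jamming its two neighbours, form a stably compatible ACL. The $k$th link can be checked at the event $(\frac{9\pi}{20},e_k)$, although no event lies in the future of all five bits.
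\end{example}

\section{Embedding a given set of affects relations}
\label{sec:given}

So far the embedding was fixed and the model varied. We now fix a list $\cA$ of affects relations on $S$, with its irreducible members specified, and look for an embedding. A relation is \emph{simple} if it has the form $X$ affects $Y$ for single RVs $X$ and $Y$. An embedding is \emph{non-trivial} if the two RVs of each simple relation have different locations~\cite{VC}.

For $T\subseteq S$, let $\langle T\rangle$ be the smallest superset of $T$ that contains $X$ whenever it contains $YZW$, for each irreducible relation $X$ affects $Y$ given $\{\Do(Z),W\}$ in $\cA$. Put $S_0=S$ and
\[
S_{k+1}=\big\langle\{X:\ \cA\text{ has a simple relation $X$ affects $Y$ with }Y\in S_k\}\big\rangle .
\]

\begin{theorem}
\label{thm:given}
Consider non-trivial embeddings with which $\cA$ is compatible.
\begin{enumerate}
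\item There is one in some partial order if and only if no simple relation $X$ affects $Y$ has $Y\in\langle\{X\}\rangle$.
\item For $d\geq2$, there is one in $(d+1)$-dimensional Minkowski space-time if and only if $S_n=\emptyset$.
\item Deciding whether there is one in (1+1)-dimensional Minkowski space-time is NP-complete.
\end{enumerate}
\end{theorem}

The first two conditions can be checked in time polynomial in the size of the list. The proof is in Appendix~\ref{app:given}.

\section{Comparison with previous results}
\label{sec:compare}

Part~1 of Theorem~\ref{thm:main} implies the theorem of~\cite{GV26} for finite alphabets. Its hypothesis is strictly weaker by Proposition~\ref{prop:screen}, and part~2 shows that it cannot be weakened further. Its conclusion covers all the probabilities and tolerates errors.

It also addresses the extensions proposed in~\cite{GV26}. The first was whether fixing the alphabets, for example to bits, lets further sets of affects relations certify loops. For the full set of affects relations of a model, Theorem~\ref{thm:acl} shows that it does not. The second was whether the no-go result extends to models obeying $\sigma$-separation~\cite{FM} or $p$-separation~\cite{FGV} in place of d-separation. It does whenever the interventional distributions are defined, because Theorem~\ref{thm:main} applies to every table. They also asked whether embeddable loops can come from valid process matrices. The model of Lemma~\ref{lem:binary} does, although only as a mixture of causally ordered processes.

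The geometric input to part~1 of Theorem~\ref{thm:classify} is a rigidity property of light cones from~\cite{LP}. Ling and Paganini use it to prove conicality when all joint futures are connected, which includes the past of an observer, under a convention that disregards empty joint futures. They also show that conicality can fail without connectedness. Excluding redundant sets needs no such assumption.

Non-conicality is interpreted in~\cite{GV26} as fine-tuning of the embedding. Theorem~\ref{thm:stable} proves that loops require fine-tuned locations under mild hypotheses, while Examples~\ref{ex:legs} and~\ref{ex:ds} show that they do not in general. That horizons leave extra room for jamming was observed by Eckstein \emph{et al.}~\cite{Eckstein}. They work with their own no-signalling constraints and dispute the significance of the loop in~\cite{VCprl}. All our statements refer to compatibility as defined in~\cite{VC}.

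\section{Summary and conclusions}

Whether the impossibility of superluminal signalling excludes detectable causal loops depends on one property of the locations: every set of two or more of them must have a member that is needed to determine their joint future. If this holds, any compatible statistics have an acyclic explanation, whatever theory produced them. If it fails, even classical equations with unique solutions can form a compatible loop that is far from every acyclic model. In globally hyperbolic space-times, a failure at distinct locations requires either one spatial dimension or events with no common future.

\section{Open questions}

\paragraph{Loops whose links are separately observable:} Example~\ref{ex:ds} lies between loops that one observer can detect and loops whose affects relations nobody can check. We do not have a geometric classification of the space-times that admit such loops.

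\paragraph{Indefinite causal order:} It would be interesting to know whether every redundant set supports a compatible loop that comes from a valid process matrix and violates a causal inequality~\cite{OCB}.

\paragraph{More general systems:} We have assumed finitely many RVs with finite alphabets, each located at a point. Continuous variables and delocalised systems are not treated here.

\appendix

\section{Proofs of all results}
\label{app:proofs}

\subsection{Proofs of Lemma~\ref{lem:graph} and Theorem~\ref{thm:acl}}
\label{app:acl}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
We use the inducing path argument familiar from ancestral graphs~\cite{RS}. Fix $D$, $E$ and a distribution of settings as in Definition~\ref{def:model}, and let $\cH=\cG_{\Do(D),I_E}$ for the graph $\cG$ in question. Define an acyclic graph $\cK$ on the observed and intervention nodes as follows. The $I_i$ have no parents, and $X_i\in D$ has the single parent $I_i$. The parents of $X_j\notin D$ are:
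\begin{itemize}
\item for a general table, all of $D$, all $X_i$ with $i<j$, and all $I_i$ with $X_i\in E$;
\item for an ordered table, all $X_i$ with $i<j$, and all $I_i$ with $X_i\in E$ and $i\leq j$.
\end{itemize}
By the chain rule, and because $I_i=X_i$ on $D$, the joint distribution factorises according to $\cK$. Hence d-separation in $\cK$ implies conditional independence~\cite{Pearl}. It remains to show that d-connection in $\cK$ implies d-connection in $\cH$.

In any directed graph, two nodes outside a set $V$ are d-connected given $V$ if and only if they are joined by a walk whose colliders lie in $V$ and whose non-colliders lie outside $V$ (see e.g.~\cite{FM}). Take such a walk in $\cK$. Any of its edges that is missing from $\cH$ has the form $I_i\to X_j$, where $X_i,X_j\notin D$ and $X_i\to X_j$ is an edge of $\cH$. Replace it by
\[
I_i\to X_i\to X_j\quad\text{if }X_i\notin V,\qquad
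I_i\to X_i\leftarrow\Lambda\to X_j\quad\text{if }X_i\in V.
\]
The orientations at both ends are unchanged and the new interior nodes satisfy the condition. We obtain a connecting walk in $\cH$.
\end{proof}

The next lemma is essentially the characterisation of Tian, Kang and Pearl~\cite{TKP}. We include a proof in our notation.

\begin{lemma}
\label{lem:tkp}
An ordered positive table is the table of an acyclic classical model.
\end{lemma}
\begin{proof}
Identify RVs with their indices and write $[k]=\{1,\ldots,k\}$. By M\"obius inversion of~\eqref{eq:mu}, $\mu_x$ is the distribution of a random set that contains $U$ with probability $q_x(U)$. Its intersection with $[k]$ has the distribution
\[
\mu^k_x(R)=\sum_{R\subseteq U\subseteq[k]}(-1)^{|U\setminus R|}q_x(U).
\]
Since the table is ordered, $\mu^k_x$ depends only on $x_{\leq k}$, and $\sum_{x_k}q_x(U\cup\{k\})=q_x(U)$ for $U\subseteq[k-1]$. Therefore
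\begin{equation}
\label{eq:norm}
\sum_{x_k}\mu^k_x(R\cup\{k\})=\mu^{k-1}_x(R)\qquad\text{for }R\subseteq[k-1].
\end{equation}

We draw random functions $f_k:\Omega_1\times\cdots\times\Omega_{k-1}\to\Omega_k$ in turn. Given $f_1,\ldots,f_{k-1}$ and an argument $x_{<k}$, let $R=\{i<k:f_i(x_{<i})=x_i\}$. Set $f_k(x_{<k})=x_k$ with probability $\mu^k_x(R\cup\{k\})/\mu^{k-1}_x(R)$, independently for different arguments. These probabilities sum to one by~\eqref{eq:norm}, and if the denominator vanishes we choose arbitrarily. We have $\mu^{k-1}_x(R)=\mu^k_x(R)+\mu^k_x(R\cup\{k\})$. So, by induction on $k$, for each fixed $x$ the set $\{i\leq k:f_i(x_{<i})=x_i\}$ has distribution $\mu^k_x$.

Take $\Lambda=(f_1,\ldots,f_n)$ and $X_k=f_k(X_{<k})$. Under $\Do(x_{S\setminus U})$, the outcome is $x_U$ exactly when $f_i(x_{<i})=x_i$ for all $i\in U$. This has probability $q_x(U)$, as required.
\end{proof}

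\begin{proof}[Proof of Theorem~\ref{thm:acl}]
$1\Rightarrow2$. Suppose that $C$ is closed. By (F1), in any causal model with these relations each member of $C$ has a directed path to another member. As $C$ is finite, the graph has a cycle, so $P$ contains an ACL.

$2\Rightarrow3$. Number the RVs from the last to the first. The set $C_k=S\setminus\{X_{k+1},\ldots,X_n\}$ is not closed, so we can choose $X_k\in C_k$ that affects no subset of $C_k\setminus X_k$ given any $\Do(Z)$. Fix $j$ and a setting, and let $Y$ consist of the idle RVs in $X_{\leq j}$. Resetting the entries $s_k$ with $k>j$ to idle, one at a time, never changes the distribution of $Y$. Hence $P$ is ordered.

$3\Rightarrow4$ is Lemma~\ref{lem:graph}. The implications $4\Rightarrow1$ and $5\Rightarrow1$ follow from the definition of an ACL.

$3\Rightarrow5$. Let $P^0$ be the table in which the idle RVs are always independent and uniform, and put $P^\lambda=\lambda P+(1-\lambda)P^0$. This table is ordered. For $P^0$ we have
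\[
\mu_x(R)=\prod_{X_i\in R}|\Omega_i|^{-1}\prod_{X_i\notin R}\big(1-|\Omega_i|^{-1}\big)>0.
\]
Hence $P^\lambda$ is positive for small $\lambda>0$, and Lemma~\ref{lem:tkp} applies to it. The differences that define unconditional relations are those of $P$ multiplied by $\lambda$, so these relations are unchanged. A conditional relation holds in $P^\lambda$ exactly when
\[
P^\lambda(y,w|\Do(x,z))\,P^\lambda(w|\Do(z))-P^\lambda(y,w|\Do(z))\,P^\lambda(w|\Do(x,z))\neq0
\]
for some values. The left side is a polynomial in $\lambda$. If it is non-zero at $\lambda=1$, it is non-zero for all sufficiently small $\lambda>0$. There are finitely many relations, so one $\lambda$ serves for all of them.

The last statement follows from Lemma~\ref{lem:tkp} and the positivity of classical models.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Lemma~\ref{lem:binary}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
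\emph{Part 1.} We remove RVs one at a time, as in the shelling of a convex geometry~\cite{EJ}. For $k=n,\ldots,2$, the set of the $k$ remaining RVs is not redundant, so we can label one of them $X_k$ in such a way that
\begin{equation}
\label{eq:shell}
\F(X_{<k})\not\subseteq\F(X_k).
\end{equation}
Having $O(X_k)\preceq O(X_j)$ with $j<k$ would contradict~\eqref{eq:shell}. Thus the numbering extends the space-time order.

Fix a setting $s$. Let $s^k$ be obtained from it by resetting the entries after the $k$th to idle, and put $\alpha_k=P_{s^k}(X_{\leq k})$. Then $\alpha_k$ depends only on $s_1,\ldots,s_k$, and $\alpha_n=P_s$. We claim that for $k\geq2$ the marginal $\alpha_k'$ of $\alpha_k$ on $X_{<k}$ satisfies
\[
\|\alpha_k'-\alpha_{k-1}\|\leq\ell(P).
\]
If $s_k$ is idle, the two distributions are equal. Otherwise, split $X_{<k}$ into its idle part $Y$ and its fixed part $Z$. The distributions are then $P(Y|\Do(x_k,z))$ and $P(Y|\Do(z))$, together with the same fixed value of $Z$. The claim follows from~\eqref{eq:shell} and the definition of leakage.

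Now define $\beta_1=\alpha_1$ and $\beta_k(x_{\leq k})=\beta_{k-1}(x_{<k})\,\alpha_k(x_k|x_{<k})$. Where the conditional is undefined, take it to be uniform if $s_k$ is idle and concentrated on $s_k$ otherwise. The distributions $Q_s=\beta_n$ form a table. It is ordered, because its marginal on $X_{\leq k}$ is $\beta_k$. Since $\beta_k$ and $\alpha_k$ use the same conditional for $X_k$,
\[
\|\beta_k-\alpha_k\|=\|\beta_{k-1}-\alpha_k'\|\leq\|\beta_{k-1}-\alpha_{k-1}\|+\ell(P).
\]
This gives $\|Q_s-P_s\|\leq(n-1)\ell(P)$. For compatible $P$ we get $P=Q$, and the remaining claims follow from Theorem~\ref{thm:acl}.

\medskip
\emph{Part 2.} Let $B=\{X_1,\ldots,X_m\}$ take values in the field $\mathbb{F}_p$, and note that $p>2^m\geq2m$. The RVs outside $B$ will be independent uniform bits that influence nothing.

We first find an $m\times m$ matrix $N$ over $\mathbb{F}_p$, all of whose principal submatrices $N_{UU}$ are invertible, such that
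\begin{equation}
\label{eq:N}
\sum_kN_{kj}=-1,\qquad\sum_kkN_{kj}=j\qquad\text{for all }j.
\end{equation}
In a solution of~\eqref{eq:N}, any $m-2$ rows can be prescribed freely and they determine the other two. Each single $N_{UU}$ is invertible for some solution:
\begin{itemize}
\item If $|U|\leq m-2$, then $N_{UU}$ is unconstrained.
\item If $U$ omits only $i$, eliminating row $i$ leaves the constraints $\sum_{k\in U}(k-i)N_{kj}=i+j$ for $j\in U$. They say that $N_{UU}$ maps one non-zero row vector to another, which an invertible matrix can do.
\item If $|U|=m$, the constraints say that $N$ maps one pair of independent row vectors to another, which an invertible matrix can also do.
\end{itemize}
Parametrise the solutions by the entries of rows $3,\ldots,m$. Each parameter enters only one column, so each principal minor is a non-zero polynomial of degree at most one in each parameter. The product of the minors is a non-zero polynomial of degree less than $p$ in each parameter. It is therefore non-zero at some point, which gives $N$.

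Let $\Lambda$ be uniform on the subspace $\{\lambda\in\mathbb{F}_p^m:\sum_k\lambda_k=\sum_kk\lambda_k=0\}$. Any $m-2$ of its coordinates are independent and uniform, as in secret sharing with Reed--Solomon codes~\cite{MS}. The equation for $X_k$ is
\[
X_k=N_{kk}^{-1}\Big(\Lambda_k-\sum_{j\neq k}N_{kj}X_j\Big).
\]
Let $U$ be the set of idle RVs in $B$. Since $N_{UU}$ is invertible, the equations have a unique solution $X_U$, which is an affine bijective function of $\Lambda_U$. Using~\eqref{eq:N}, its distribution is as follows.
\begin{itemize}
\item If $|U|\leq m-2$, then $X_U$ is uniform.
\item If only $X_i$ is fixed, then $\Lambda_U$ is uniform subject to $\sum_{k\neq i}(k-i)\Lambda_k=0$. So $X_U$ is uniform on the hyperplane
\begin{equation}
\label{eq:plane}
\sum_{j\neq i}(i+j)X_j=-2i\,x_i .
\end{equation}
\item If $U=B$, then $X_U$ is uniform subject to $\sum_jX_j=\sum_jjX_j=0$.
\end{itemize}
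All coefficients in~\eqref{eq:plane} are non-zero. Hence, in each of the three cases, any set of at most $m-2$ idle RVs of $B$ is uniformly distributed.

It follows that a single RV $e$ can affect a set $Y$ given $\Do(Z)$ only if $e\in B$ and $Y\supseteq B\setminus e$. Suppose that $X$ affects $Y$ given $\{\Do(Z),W\}$ irreducibly. By (F2) and the redundancy of $B$, every $e\in X$ satisfies $\F(YW)\subseteq\F(B\setminus e)\subseteq\F(e)$. Thus the table is compatible.

The $p$ hyperplanes~\eqref{eq:plane} for different values $x_i$ are disjoint. So $X_i$ affects $B\setminus X_i$ for each $i$, the set $B$ is closed, and the table contains an ACL. Finally, let $Q$ be acyclic. It is ordered by Theorem~\ref{thm:acl}, and we let $X_i$ be the last member of $B$ in its order. Then $Q(B\setminus X_i|\Do(x_i))$ does not depend on $x_i$, so it gives probability at most $1/p$ to one of the hyperplanes. For the corresponding $x_i$, the table $P$ gives that hyperplane probability one. Hence $\Delta(P)\geq1-1/p$.

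\medskip
\emph{Part 3.} By the first two parts and Lemma~\ref{lem:graph}, it remains to approach $(n-1)\eps$. Let all alphabets be $\{0,1,\ldots,K\}$. Draw $J\in\{0,1,\ldots,n\}$ with $\Pr(J=j)=\eps$ for each $j\geq1$. All idle RVs take the value $s_J$ if $J\geq1$ and $s_J\neq\idle$, and the value $0$ otherwise. Changing $s_j$ matters to the other RVs only when $J=j$, so $\ell(P)\leq\eps$.

Let $Q$ be acyclic, and let $X_i$ be first in its order. Leave $X_i$ idle and fix all the other RVs to $a\in\{1,\ldots,K\}$. Under $P$ the event $X_i=a$ has probability $(n-1)\eps$. Under $Q$ the distribution of $X_i$ does not depend on $a$, so for some $a$ the event has probability at most $1/K$. Thus $\Delta(P)\geq(n-1)\eps-1/K$, and we let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
The unobserved variable consists of a uniformly random index $J$ of a member of $B$, and independent uniform bits $\Lambda_1,\ldots,\Lambda_n$. Given $J=j$, one designated member of $T_j$ equals the sum modulo two of $X_j$ and the bits $\Lambda_k$ of the other members of $T_j$. Every other RV $X_k$ equals $\Lambda_k$. These equations are uniquely solvable.

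Given $J=j$, an idle set $Y$ is uniform unless $Y\supseteq T_j$, and its distribution depends on no entry of the setting other than $s_j$. Hence a single RV $e$ can affect $Y$ given $\Do(Z)$ only if $e=X_j\in B$ and $Y\supseteq T_j$. Compatibility follows from (F2) as above. Under $\Do(x_j)$, the parity of $T_j$ equals $x_j$ when $J=j$, and its distribution does not depend on $x_j$ when $J\neq j$. So $X_j$ affects $T_j$, and $B$ is closed.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:classify},~\ref{thm:stable} and Proposition~\ref{prop:screen}}
\label{app:lorentz}

We use the following known results.
\begin{itemize}
\item[(G1)] The boundary of a future set is a closed topological hypersurface~\cite[Corollary~14.27]{ONeill}.
\item[(G2)] Let $M$ be causally simple, of dimension at least three. If a non-empty set is an open subset of both $\partial J^+(p)$ and $\partial J^+(p')$, then $p=p'$~\cite[Proposition~3.1]{LP}.
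\item[(G3)] A two-dimensional globally hyperbolic space-time is conformal, preserving time orientation, to a causally convex open subset of the Minkowski plane or of the flat cylinder~\cite[Theorem~3.4]{BGS}.
\end{itemize}
We also use a simple test.
\begin{itemize}
\item[(T)] If $p\in B$ and some $q\notin I^+(p)$ lies in $I^+(p')$ for all $p'\in B\setminus p$, then $B$ is not redundant.
\end{itemize}
Indeed, a point of $I^-(q)$ close enough to $q$ lies in $\F(B\setminus p)$. It cannot lie in $J^+(p)$, since that would put $q$ in $I^+(p)$.

\begin{proof}[Proof of Theorem~\ref{thm:classify}]
\emph{Part 1.} Suppose that $B$ is redundant and $\F(B)\neq\emptyset$. Then $\F(B)$ is a non-empty proper future set in a connected manifold. By (G1), its boundary
\[
\Sigma=\bigcap_{p\in B}J^+(p)\ \Big\backslash\ \bigcap_{p\in B}I^+(p)
\]
is a non-empty topological hypersurface. By (T), each point of $\Sigma$ lies on at least two of the cones $\partial J^+(p)=J^+(p)\setminus I^+(p)$. Thus $\Sigma$ is covered by the finitely many closed sets $\partial J^+(p)\cap\partial J^+(p')$ with $p\neq p'$, and one of them contains a non-empty open subset of $\Sigma$. By invariance of domain, this subset is open in both cones, contradicting (G2).

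If any two events have a common future, then so does any finite set, by induction. There is then no redundant set, and $M$ is loop-free by Corollary~\ref{cor:loopfree}. Conversely, suppose that $J^+(p)\cap J^+(q)=\emptyset$, and choose $p'\in I^+(p)$ and $q'\in I^+(q)$. Any three of $p,p',q,q'$ have empty joint future, so these four points form a redundant set.

\medskip
\emph{Part 2.} Identify $M$ with its image under (G3). By causal convexity, its order is the restriction of the ambient one. For $p\in M$, choose flat coordinates $(t,\theta)$ with origin $p$. For small $\eta>0$, the points $a=(\eta,-\eta)$, $c=(\eta,\eta)$ and $b=(2\eta,0)$ lie in $M$. Since $a,c\preceq b$, they form a redundant set provided that $J^+(a)\cap J^+(c)\cap M\subseteq J^+(b)$. In the plane this always holds and the light rays never meet again, in agreement with the claim.

Now take the cylinder, with circumference $2\pi$. The light rays from $p=(t,\theta)$ first meet at $p^*=(t+\pi,\theta+\pi)$, so they meet in $M$ exactly when $p^*\in M$.

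Suppose that $p^*\notin M$ for some $p\in M$, and use the coordinates above. Causal convexity gives $J^+(p^*)\cap M=\emptyset$. Let $(t,\theta)\in J^+(a)\cap J^+(c)$, where by symmetry $0\leq\theta\leq\pi$. Membership of $J^+(a)$ gives $t\geq\min\{2\eta+\theta,\ 2\pi-\theta\}$, so the point lies in $J^+(b)\cup J^+(p^*)$. Hence $\{a,b,c\}$ is redundant in $M$.

Suppose instead that $p^*\in M$ for all $p\in M$. In the cylinder, the complement of $J^+(p)$ is $I^-(p^*)$. If $p$ is a maximal element of a finite set $B$, then all other members of $B$ lie in $I^-(p^*)$, while $p^*\notin I^+(p)$. By (T), $B$ is not redundant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Write $M=\mathbb{R}\times\Sigma$. The open set $\Sigma\subset\mathbb{R}^3$ is star-shaped about $(-1,0,0)$. Let $B$ consist of distinct events $p_k=(t_k,\mathbf{x}_k)$. There is a ball $V$ about $(-1,0,0)$ whose points are joined to every $\mathbf{x}_k$ by straight segments in $\Sigma$. Over $V$, the set $J^+(p_k)$ is given by $t\geq g_k(\mathbf{x}):=t_k+|\mathbf{x}-\mathbf{x}_k|$. No two of the $g_k$ agree on an open set: if $\mathbf{x}_k=\mathbf{x}_l$ they differ by a non-zero constant, and otherwise their gradients agree only on a line. So the values $g_k(\mathbf{x})$ are distinct for some $\mathbf{x}\in V$. If $g_k(\mathbf{x})$ is the largest, an event at $\mathbf{x}$ slightly before this time lies in $\F(B\setminus p_k)$ but not in $J^+(p_k)$. Hence $M$ is loop-free.

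For the second claim use cylindrical coordinates on $\Sigma$, with $r>0$ and $0<\theta<2\pi$. The infimum of the lengths of paths from $(1,\theta_0,0)$ to $(r,\theta,z)$ is
\[
\big(r^2+1-2r\cos\min\{|\theta-\theta_0|,\pi\}+z^2\big)^{1/2},
\]
and it is attained exactly when $|\theta-\theta_0|<\pi$. It is at most $\rho:=((r+1)^2+z^2)^{1/2}$. Take three events with $r=1$ and $z=0$, namely $a$, $a'$ and $c$ with $(t,\theta)$ equal to $(0,\frac\pi8)$, $(0,\frac\pi4)$ and $(\frac95,\frac{3\pi}2)$.

Where $\theta\geq\frac{5\pi}4$, both $J^+(a)$ and $J^+(a')$ are given by $t>\rho$. Where $\theta<\frac{5\pi}4$, a point of $J^+(c)$ satisfies
\[
t\geq\tfrac95+\big((r-\tfrac1{\sqrt2})^2+z^2\big)^{1/2}\geq\tfrac95+\rho-1-\tfrac1{\sqrt2}>\rho,
\]
so it lies in both $J^+(a)$ and $J^+(a')$. Hence $\F(\{a,c\})=\F(\{a',c\})$. Since $0<\frac95<2$, the event $c$ is causally unrelated to $a$ and to $a'$. Each pair is therefore its own span, and $M$ is not conical.
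\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Fix $m\geq2$, and let $\mathcal{N}\subseteq M^m$ consist of the tuples that are redundant and have non-empty joint future. As $S$ has finitely many subsets, it suffices to show that $\mathcal{N}$ is nowhere dense and has measure zero.

Let $\mathbf{p}=(p_1,\ldots,p_m)\in\mathcal{N}$. The open set $\bigcap_iI^+(p_i)$ is non-empty and omits $p_1$, so it has a boundary point $q$. Then $q\notin I^+(p_j)$ for some $j$. For every $i$, past reflectivity gives $p_i\in\overline{I^-(q)}$, and hence $I^-(p_i)\subseteq I^-(q)$. Consider the open set
\[
V_{\mathbf{p}}=\{\mathbf{p}'\in M^m:\ p_j'\in I^+(p_j),\ p_i'\in I^-(p_i)\text{ for }i\neq j\}.
\]
For $\mathbf{p}'\in V_{\mathbf{p}}$, the event $q$ lies in $I^+(p_i')$ for all $i\neq j$ but not in $J^+(p_j')$. Thus $V_{\mathbf{p}}$ is disjoint from $\mathcal{N}$, and hence from $\overline{\mathcal{N}}$.

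In local coordinates, $V_{\mathbf{p}}$ contains a truncated open cone with vertex $\mathbf{p}$. So no point of $\mathcal{N}$ is an interior point or a Lebesgue density point of $\overline{\mathcal{N}}$. The first fact shows that $\mathcal{N}$ is nowhere dense. The second shows, by the Lebesgue density theorem, that it has measure zero.

Finally, $\F(S)\neq\emptyset$ is equivalent to $\bigcap_iI^+(O(X_i))\neq\emptyset$, which is an open condition. Every neighbourhood of such an embedding therefore contains an embedding with no redundant set, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:given}}
\label{app:given}

\begin{proof}
Compatibility implies $\F(T)=\F(\langle T\rangle)$ for all $T\subseteq S$, because no step in forming $\langle T\rangle$ changes the joint future.

\medskip
\emph{Part 1.} If $X$ affects $Y$ is simple and $Y\in\langle\{X\}\rangle$, compatibility gives $\F(Y)\subseteq\F(X)\subseteq\F(Y)$, so $O(X)=O(Y)$. If there is no such relation, let $\cT$ consist of the sets $\langle T\rangle$ ordered by inclusion, and put $O(X)=\langle\{X\}\rangle$. Then $\F(T)$ is the family of members of $\cT$ that contain $T$, so $\cA$ is compatible. The embedding is non-trivial, because $O(X)=O(Y)$ implies $Y\in\langle\{X\}\rangle$.

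\medskip
\emph{Part 2.} Take a non-trivial compatible embedding. Since $d\geq2$, there is a unit vector $\mathbf{u}$ for which $h(t,\mathbf{x})=t-\mathbf{u}\cdot\mathbf{x}$ is injective on the finite set of locations. Indeed, each pair of distinct locations excludes at most a hyperplane section of the sphere. For large $R$, the event $(R+\gamma,R\mathbf{u})$ lies in the future of every location with $h<\gamma$ and of no location with $h>\gamma$. Hence, for non-empty $T$ and a single RV $X$, the inclusion $\F(T)\subseteq\F(X)$ implies $h(X)\leq\max_Th$. It follows that $\max_{\langle T\rangle}h=\max_Th$, and that $h(X)<h(Y)$ for each simple relation. So $\max_{S_k}h$ strictly decreases for as long as $S_k$ is non-empty. Since $h$ takes at most $n$ values and $\langle\emptyset\rangle=\emptyset$, we get $S_n=\emptyset$.

The converse is the usual greedy construction for AND/OR precedence constraints~\cite{MSS}. The sets $S_k$ decrease with $k$ and satisfy $\langle S_k\rangle=S_k$. If $S_n=\emptyset$, place each RV $X$ on the time axis at $t=-\max\{k:X\in S_k\}$. For an irreducible relation, $YZW\subseteq S_k$ implies $X\subseteq S_k$, which gives compatibility. For a simple relation, $Y\in S_k$ implies $X\in S_{k+1}$, which gives non-triviality.

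\medskip
\emph{Part 3.} In null coordinates $(u,v)$, the inclusion $\F(T)\subseteq\F(X)$ means that $u(X)\leq\max_Tu$ and $v(X)\leq\max_Tv$. Only the orderings of the coordinates matter, so the problem is in NP. We reduce from 2-colourability of 3-uniform hypergraphs, which is NP-complete~\cite{Lovasz}. For each vertex $i\geq1$ take RVs $A_i$ and $B_i$, with the relation $A_i$ affects $B_i$. For each edge $\{i,j,k\}$, let each of $B_i$, $B_j$ and $B_k$ affect $A_iA_jA_k$.

In a non-trivial compatible embedding, $u(A_i)\leq u(B_i)$ and $v(A_i)\leq v(B_i)$, and at least one inequality is strict. Colour $i$ red if the first is strict, and blue otherwise. In any edge, a vertex maximising $u(A_i)$ has $u(B_i)=u(A_i)$ and is blue. A vertex maximising $v(A_i)$ has $v(B_i)=v(A_i)$ and is red. So the colouring is proper.

Conversely, given a proper colouring, place $A_i$ at $(-2i,0)$ and $B_i$ at $(1-2i,0)$ if $i$ is red, and exchange the two coordinates if $i$ is blue. All locations are distinct and $A_i$ precedes $B_i$. For each edge, $\F(A_iA_jA_k)$ is the future of $(0,0)$, which is contained in the future of every RV. The embedding is therefore non-trivial and compatible.
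\end{proof}

\end{document}
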